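# Approximation Schemes for Wireless Network Design with Submodular Transmission Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In range assignment problems, every station pays for its most distant receiver. We study network design in the plane when every station instead pays an arbitrary monotone submodular, or merely subadditive, function of its set of receivers, given by an oracle. We assume that serving a single receiver at distance $r$ costs between $r^\alpha$ and $\kappa r^\alpha$, for constants $\alpha$ and $\kappa$. We give deterministic polynomial-time approximation schemes for multicast, broadcast and strong connectivity if $\alpha>2$, and for symmetric connectivity, with or without optional relay stations, if $\alpha\ge2$. For the three directed problems the condition on $\alpha$ is sharp: if $\alpha\le2$, polynomially many oracle calls cannot guarantee a ratio below $(\kappa-1)/7$.

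## 1 Introduction

The cost of a wireless network is not a linear function of its connections, since one transmission can serve many receivers. In the classical range assignment model, a station $v$ that serves the set $S$ pays

$$f_v(S)=\max_{u\in S}|vu|^\alpha ,$$

where $|vu|$ is the Euclidean distance and $\alpha$ is the path loss exponent. Baumann, Berckey and Buchheim [4] base their exact algorithms on the fact that this function is submodular, that is,

$$f_v(S\cup T)+f_v(S\cap T)\le f_v(S)+f_v(T).$$

Their cutting plane approach therefore applies to any submodular model of the transmission costs. It relies on branch and bound, however, and has no polynomial bound on its running time.

Polynomial algorithms have been studied in two settings. (a) For general submodular objective functions, even the spanning tree problem on $n$ nodes has no ratio $n^{1-\varepsilon}$ in the oracle model [16]. (b) For the maximum function above, there are algorithms with constant ratios, which are reviewed in Section 8. To our knowledge, no approximation scheme has been published for the planar problems considered here, even in setting (b).

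We show that in the plane, for $\alpha>2$, the form of the station costs does not matter. If single connections obey the power law up to a constant factor, then multicast, broadcast, strong connectivity and symmetric connectivity have approximation schemes for all monotone subadditive functions $f_v$. Symmetric connectivity also has one for $\alpha=2$. For $\alpha\le2$ and $\kappa>8$, the directed problems have none, even if all $f_v$ are submodular.

The proof follows the pattern of Klein [21]: find a light network that contains a good solution, contract a cheap part of it, and apply dynamic programming. For planar Steiner trees, the first step moves parts of a solution onto nearly shortest paths [8]. With nonlinear costs, such a move can lose a constant factor. We instead distinguish two kinds of partial solutions. Those at places where the network does not resemble a line can be replaced from a light family. The others are kept at every scale, and we show that each scale adds only a constant to the treewidth.

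Section 2 states the results. Section 3 splits a solution into small parts, and Section 4 constructs the light family. Section 5 bounds the treewidth, and Section 6 assembles the algorithm. The lower bound is proved in Section 7. Section 8 discusses applications and earlier work.

## 2 The Problem

Let $V$ be a set of $n$ stations in the plane, and let $w(uv)=|uv|^\alpha$. For each $v\in V$, an oracle evaluates a function $f_v\colon 2^{V\setminus\{v\}}\to\mathbb R_{\ge0}$ with $f_v(\emptyset)=0$. We assume that $f_v$ is monotone, that it is *subadditive*, i.e., $f_v(S\cup T)\le f_v(S)+f_v(T)$, and that

$$w(vu)\le f_v(\{u\})\le\kappa\,w(vu)\quad\text{for all }u\ne v. \tag{1}$$

Every nonnegative submodular function is subadditive. A set $A$ of arcs has the cost

$$f(A)=\sum_{v\in V}f_v(A(v)),$$

where $A(v)$ is the set of out-neighbors of $v$. Given a set $R\subseteq V$ of at least two terminals and a source $s\in R$, we minimize $f(A)$ subject to one of the following requirements.

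- *Multicast:* every terminal is reachable from $s$. The case $R=V$ is *broadcast*.
- *Symmetric connectivity:* every terminal is reachable from $s$, and $A$ contains the reverse of each of its arcs.
- *Strong connectivity:* $R=V$, and $(V,A)$ is strongly connected.

The optimal value is denoted by OPT. Running times count oracle calls and operations on real numbers.

**Theorem 1.** *Fix $\alpha>2$, $\kappa\ge1$ and $\varepsilon>0$. For each of these problems, a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in polynomial time. For symmetric connectivity, this also holds for $\alpha=2$.*

The degree of the polynomial depends on $\alpha$, $\kappa$ and $\varepsilon$.

**Theorem 2.** *Fix $0<\alpha\le2$ and $\kappa>1$. No randomized algorithm with polynomially many oracle calls achieves the ratio $(\kappa-1)/7$ with probability $1/2$ for broadcast or for strong connectivity, even if all $f_v$ are submodular. For broadcast with $\alpha<2$, the same holds for a ratio of order $n^{(2-\alpha)/4}$.*

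Until Section 7 we assume $\alpha\ge2$ and $\varepsilon\le1$. We need a few standard geometric facts.

**Lemma 1.** *Any finite set in a disk of radius $r$ has a spanning tree of weight at most $Cr^\alpha$, where $C$ depends only on $\alpha$.*

*Proof.* Join the points in their order along a Hilbert curve filling a square of side $2r$. The curve is Hölder continuous with exponent $1/2$, so the squared edge lengths sum to $O(r^2)$. Every edge has length at most $2r$. □

For $Q\subseteq V$, the Delaunay graph $\mathrm{Del}(Q)$ has an edge $uv$ whenever some closed disk meets $Q$ exactly in $\{u,v\}$. It is planar, and the points in any closed disk induce a connected subgraph. Its edges persist when other points are deleted.

If $uv$ is not an edge, the disk with diameter $uv$ contains a third point $z$, and $w(uz)+w(zv)\le w(uv)$. By induction on $|uv|$, the distance of $u$ and $v$ in $\mathrm{Del}(Q)$, with weights $w$, is at most $w(uv)$. We write $d_V$ for the distance in $\mathrm{Del}(V)$.

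Call a graph $H$ on a subset of $V$ *closed* if any two of its vertices $u,v$ are joined in $H$ by a path of weight at most $2w(uv)$. A planar graph has a spanning subgraph that preserves distances up to a factor $2$ and weighs at most three times its minimum spanning tree [2]. Applying this to the Delaunay graph, we can make any connected graph closed, without new vertices and at no more than four times its weight.

Klein [20] computes, for a vertex set $R$ in a planar graph, a connected subgraph that preserves the distances within $R$ up to a factor $2$ and weighs $O(1)$ times a minimum Steiner tree. Let $H_0$ be such a subgraph of $\mathrm{Del}(V)$, made closed, and put $M=w(H_0)$. By (1) and monotonicity, $A(v)$ lies within distance $f_v(A(v))^{1/\alpha}$ of $v$. Lemma 1 therefore turns any solution $A$ into a Steiner tree of weight $O(f(A))$. Hence

$$M=O(\mathrm{OPT}), \tag{2}$$

with a constant depending only on $\alpha$.

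## 3 A Reduction to Small Tuples

A *link* has one tail, at least one head, and a cost. It makes its heads reachable from its tail. For a constant $k_0$ chosen below, we define *basic links* as follows.

- In the directed problems, a basic link has a tail $v$ and a set $S$ of at most $k_0$ heads. It costs $f_v(S)$.
- For symmetric connectivity, a basic link is a rooted tree with at most $k_0$ edges, each used in both directions. The root is the tail, the other vertices are the heads, and the cost is the value of $f$ on these arcs.

Every ordered pair $(u,v)$ gives a basic link of cost at most $2\kappa w(uv)$, called an *edge link*. If a basic link of cost $c$ has tail $v$ and a head $u$, then

$$d_V(v,u)\le c\qquad\text{and}\qquad |vu|\le k_0c^{1/\alpha}. \tag{3}$$

For trees, this holds because each vertex other than the root pays at least the weight of the edge to its parent.

A set of links is *feasible* if it provides the required reachability. By subadditivity, the arcs of a feasible set of basic links form a solution whose cost is at most the sum of the link costs.

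**Lemma 2.** *Under the assumptions of Theorem 1, there is a constant $k_0$ such that some feasible set of basic links costs at most $(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* Let $A$ be optimal, let $r_v$ be the largest distance from $v$ to a station in $A(v)$, and let $\delta>0$ be small.

In the directed problems, cover $A(v)$ by $O(\delta^{-2})$ grid cells of side $\delta r_v$. Keep one arc from $v$ into each cell that meets $A(v)$. Connect the stations of each cell by a tree of edge links in both directions. Every arc of $A$ is then replaced by a path. By Lemma 1, the trees cost $O(\kappa\delta^{\alpha-2}r_v^\alpha)$. As $\alpha>2$, this is at most $\varepsilon f_v(A(v))$ for small $\delta$.

For symmetric connectivity, we may assume that $A$ is a bidirected tree $T$, so that $w(T)\le\mathrm{OPT}$. Order its edges by length. Divide the plane into zones for $v$: the disk of radius $\delta r_v$ around $v$, and the parts outside this disk of the cells of a grid of side $\delta^2r_v$. Among the edges from $v$ into one zone, mark all but the first. If a zone receives a marked edge, buy a spanning tree of its stations.

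For the central zone, this tree weighs $O(\delta^\alpha r_v^\alpha)$. For any other zone it weighs $O(\delta^\alpha w(e))$, where $e$ is one of its marked edges. In total we buy weight $O(\delta^\alpha\mathrm{OPT})$. Now delete all marked edges. By induction along the edge order, their ends remain connected. The unmarked edges form a forest of maximum degree $O(\delta^{-4})$.

Choose a tree spanning $R$ among the unmarked and the bought edges, and root it at $s$. Use each bought edge as an edge link. Split the remaining forest at all vertices whose depth lies in one residue class modulo $p$. The pieces have bounded size. A vertex at which we split pays at most twice its original cost, so the best class adds at most $\mathrm{OPT}/p$. Choose $\delta$ small and $p$ large. □

For a tuple $t=(t_0,t_1,\dots)$ of stations, a set of links *simulates* $t$ if it makes every $t_i$ reachable from $t_0$. Let $\mu(t)$ be the minimum cost of a set of basic links that simulates $t$. We regard $t$ itself as a link with tail $t_0$ and cost $\mu(t)$.

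Computing $\mu(t)$ is a directed Steiner tree problem in a digraph with one node for each station and each basic link. For tuples of bounded length, the Dreyfus–Wagner recursion [13] solves it in polynomial time. From (3) and the cost of edge links we obtain

$$d_V(t_0,t_i)\le\mu(t),\qquad |\mu(t)-\mu(t')|\le2\kappa\sum_i d_V(t_i,t'_i). \tag{4}$$

The next step is the decomposition of Borchers and Du [7], which was adapted to power costs in [1, 17].

**Lemma 3.** *For some constant $k$, there is a feasible set $\mathcal O\subseteq R^k$ of tuples with $\sum_{t\in\mathcal O}\mu(t)\le(1+\varepsilon)^2\,\mathrm{OPT}$.*

*Proof.* Short tuples can be padded by repeating entries. For strong connectivity we have $R=V$, so Lemma 2 suffices.

In the other cases, take the links of Lemma 2, of total cost $c$. After discarding superfluous heads and links, the edges from tails to heads form a tree rooted at $s$ whose leaves are terminals. By (3), its $d_V$-length is at most $k_0c$. Replace stations by paths of copies, joined by edges of length zero, so that each node is the tail of at most one link and each terminal other than $s$ has a copy that is a leaf. Every node now has at most $k_0+1$ children.

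Call a node branching if it has at least two children. From each branching node $x$, go to its second child and then always to the first child, until a leaf $\ell(x)$ is reached. These paths are edge-disjoint. Classify the branching nodes other than the root by their number of branching ancestors modulo $p$. For some class, the paths have total length at most $k_0c/p$.

Split the tree at the nodes of this class. Each part has at most $(k_0+1)^p$ leaves, and each link belongs to one part. For each part, form the tuple of its root and its leaves, replacing every splitting node $x$ by $\ell(x)$. These tuples are feasible and consist of terminals. By (4), they cost at most $c+4\kappa k_0c/p$. Choose $p\ge4\kappa k_0/\varepsilon$. □

From now on, let

$$\eta=\frac{\varepsilon}{100\kappa k^2},\qquad\gamma=\frac\eta4 .$$

Unless stated otherwise, hidden constants may depend on $\alpha$, $\kappa$ and $\varepsilon$. A tuple $t\in R^k$ is *tiny* if $\mu(t)\le\varepsilon M/(2n^2)$. Otherwise, its *scale* is the power of two $\lambda$ with $\lambda/2<\mu(t)\le\lambda$. Orienting a spanning tree of $H_0$ shows $\mu(t)\le2\kappa M$, so there are $O(\log n)$ scales.

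## 4 A Sparsification Approach

### 4.1 Thin and Thick Tuples

Let $H\supseteq H_0$ be a closed graph. We view each edge $e$ as an interval of length $w(e)$, so that *points* of $H$ may lie inside edges. Crossings in the plane are ignored. Let $d$ be the resulting path metric, and call $\rho(x)=d(s,x)$ the *level* of $x$. To *descend* from $x$ means to follow a fixed shortest path to $s$.

On the vertices of $H$ we have $d_V\le d$, and on $R$ we have $d\le2d_V$. By (4), all entries of a tuple $t\in R^k$ of scale $\lambda$ are thus within distance $2\lambda$ of $t_0$. We call $t$ *thin* for $H$ if

$$d(x,y)\le|\rho(x)-\rho(y)|+\gamma\lambda\quad\text{for all points }x,y\text{ within distance }25\lambda\text{ of }t_0, \tag{5}$$

and *thick* otherwise. This can be tested in polynomial time, as $d$ and $\rho$ have a bounded number of linear pieces on each pair of edges.

A point $x$ is *$\lambda$-crowded* if it has a *partner* $y$ with $\rho(y)=\rho(x)$ and $\gamma\lambda\le d(x,y)\le100\lambda$. A set is *$a$-separated* if its pairwise distances are at least $a$. The following estimate holds for all scales together. It is in the spirit of Jones's theorem that a curve of finite length is almost straight at most places and scales [18].

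**Lemma 4.** *For each scale $\lambda$, let $Y_\lambda$ be a $\gamma\lambda$-separated set of $\lambda$-crowded points. Then $\sum_\lambda\lambda|Y_\lambda|=O(w(H))$.*

*Proof.* Let $S_\tau$ be the finite set of points at level $\tau$. Since $\rho$ has slope $\pm1$ along the edges, $\int|S_\tau|\,d\tau=w(H)$.

A point $x\in Y_\lambda$ has level at least $\gamma\lambda/2$. For $\tau\in[\rho(x)-\gamma\lambda/4,\rho(x)]$, descend from $x$ and from its partner to level $\tau$. Let $Y_\lambda(\tau)\subseteq S_\tau$ be the set of points obtained from $Y_\lambda$ in this way. It is $\gamma\lambda/2$-separated, and each of its points has a partner in $S_\tau$ at a distance between $\gamma\lambda/2$ and $101\lambda$. Moreover,

$$\int|Y_\lambda(\tau)|\,d\tau=\tfrac14\gamma\lambda|Y_\lambda| .$$

It thus suffices to prove $\sum_\lambda|Y_\lambda(\tau)|=O(|S_\tau|)$ for every $\tau$.

Put $N_i=S_\tau$ for all sufficiently small integers $i$, and then let $N_i$ be a maximal $2^i$-separated subset of $N_{i-1}$. Every point of $S_\tau$ is within distance $2^{i+1}$ of $N_i$. Fix $p$ with $2^p\ge16/\gamma$, and let $\lambda=2^j$.

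Move each $x\in Y_\lambda(\tau)$ and its partner to nearest points $x',y'\in N_{j-p}$. Each moves by at most $\gamma\lambda/8$. Hence the points $x'$ are distinct, $x'\ne y'$, and $d(x',y')\le102\lambda$. Charge $x$ to $x'$ if $x'\notin N_{j+p}$, and to $y'$ otherwise. The set $N_{j+p}$ is $1600\lambda$-separated. In the second case, therefore, $y'\notin N_{j+p}$, and $y'$ determines $x'$. This gives

$$|Y_\lambda(\tau)|\le2\,(|N_{j-p}|-|N_{j+p}|).$$

The sum over $j$ telescopes to at most $4p|S_\tau|$. □

Let $Z_\lambda$ be a maximal $\eta\lambda$-separated set among the entries of the thick tuples of scale $\lambda$.

**Lemma 5.** $\sum_\lambda\lambda|Z_\lambda|=O(w(H))$.

*Proof.* Suppose that $x$ and $y$ violate (5), with $\rho(x)\le\rho(y)$. Descending from $y$ to the level of $x$ shows that $x$ is $\lambda$-crowded. Let $Y_\lambda$ be a maximal $\lambda$-separated set of $\lambda$-crowded points. Then every point of $Z_\lambda$ is within distance $2\lambda+25\lambda+\lambda=28\lambda$ of $Y_\lambda$.

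Consider two points of $Z_\lambda$ that are not $\lambda$-crowded and lie within distance $28\lambda$ of the same point of $Y_\lambda$. Their distance is between $4\gamma\lambda$ and $56\lambda$. Their levels differ by at least $\gamma\lambda$, as otherwise descending from the higher point would yield a partner for the lower one. So there are $O(|Y_\lambda|)$ such points. Apply Lemma 4 to the sets $Y_\lambda$ and to the crowded points of the sets $Z_\lambda$. □

### 4.2 Simulating the Tuples of One Scale

Although $Z_\lambda$ is small, it supports up to $|Z_\lambda|^k$ tuples. We next assemble these from a linear number of parts, using two known results.

The first is the decomposition of Klein, Plotkin and Rao [22]. For a weighted planar graph on $n$ vertices and any $\Delta>0$, one can compute a list of $n^3$ partitions into connected *clusters* with the following properties. Any two vertices of a cluster have distance at most $\Delta$ in the graph. In a uniformly chosen partition, an edge $e$ is cut with probability $O(w(e)/\Delta+1/n)$. This form is obtained by deleting edges heavier than $\Delta$, rounding the other weights up to multiples of a unit of order $\Delta/n$, and enumerating the offsets of the three rounds of their procedure.

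For the second result, consider a graph with a linear order on its vertices. A vertex $y$ is *weakly $q$-reachable* from $x$ if $y$ is the smallest vertex on some $x$–$y$ path with at most $q$ edges. A class of graphs has *bounded expansion* if, for each $\ell$, there is a bound on the average degree of all graphs that occur in its members as subdivisions with paths of at most $\ell$ edges. In such a class, for each fixed $q$, one can compute in polynomial time an order in which $O(1)$ vertices are weakly $q$-reachable from any vertex [14, 24].

Given a partition of $V$ into clusters that are connected in $\mathrm{Del}(V)$, define a graph $J_q$ on the clusters. Two clusters are adjacent if some closed disk centered at a station meets both of them and meets at most $q$ clusters in total.

**Lemma 6.** *For fixed $q$, the graphs $J_q$ form a class of bounded expansion.*

*Proof.* We use the sampling method of Clarkson and Shor [11]. Let $X$ be a graph with a subdivision in $J_q$ whose paths have at most $\ell$ edges. Keep each cluster independently with probability $1/2$, and let $Q$ be the union of the kept clusters. Each of them is connected in $\mathrm{Del}(Q)$, so contracting them gives a planar graph.

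The path of an edge of $X$ is witnessed by at most $\ell$ disks. Say that the edge survives if the clusters on its path are kept and all other clusters meeting these disks are not. This has probability at least $2^{-q\ell}$. The points of $Q$ in a disk are connected in $\mathrm{Del}(Q)$. Hence the clusters on the path of a surviving edge induce a connected subgraph of the contracted graph. The surviving edges thus form a planar graph, and $|E(X)|\le3\cdot2^{q\ell}|V(X)|$. □

**Lemma 7.** *Let $Z\subseteq V$ and $\lambda>0$. From a uniformly random index in $\{1,\dots,n^3\}$, one can compute in polynomial time a set $\mathcal L$ of basic links of total cost $O(\lambda|Z|)$ with the following property. For each $t\in Z^k$ with $\mu(t)\le2\lambda$, with probability at least $1-\eta$, some subset of $\mathcal L$ of cost at most $\mu(t)+6\kappa k^2\eta\lambda$ simulates $t$.*

*Proof.* The index selects a partition of $\mathrm{Del}(V)$ with $\Delta=\eta\lambda$. Choose a representative in each cluster. For a constant $q$ fixed below, order the clusters by applying the second result to $J_q$. For $z\in Z$, let $W(z)$ consist of $z$ and the representatives of the clusters that are weakly $q$-reachable from the cluster of $z$. Then $|W(z)|=O(1)$.

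Consider all tuples of length at most $k^2$ and cost at most $3\lambda$ whose entries lie in a common set $W(z)$. For each of them, put an optimal set of basic links into $\mathcal L$. The total cost is $O(\lambda|Z|)$.

*Few clusters.* Fix $t$ and an optimal set of basic links for it. After discarding superfluous heads, the incidence graph of its stations and links is a tree $T$ rooted at $t_0$ whose leaves are entries of $t$. For each link, take the smallest disk centered at its tail that contains its heads. By (3) and Lemma 1, all stations in these disks lie in one connected subgraph of $\mathrm{Del}(V)$ of weight $O(\lambda)$. The expected number of clusters meeting the disks is therefore $O(1)$.

By Markov's inequality, we can choose $q$ so that this number is at most $q$ with probability at least $1-\eta$. Assume that this event occurs. Every path in $T$ then gives a walk in $J_q$ through at most $q$ distinct clusters.

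*Splitting the tree.* For each pair $i\le j$, choose a station with the smallest cluster on the path of $T$ between $t_i$ and $t_j$. The set $C$ of chosen stations contains all entries of $t$, and $|C|\le k^2$. Split $T$ at $C$ into *pieces*, the maximal sets of links connected through stations outside $C$. The *boundary* of a piece consists of its stations in $C$.

We claim that the representatives of the boundary of a piece lie in a single set $W(z)$. A boundary station $x$ is incident with exactly one link of the piece. It divides the path for which it was chosen into two halves, possibly trivial, and one half avoids this link. Let $z(x)$ be the entry of $t$ at the end of that half. The cluster of $x$ is smallest on this half.

Let $y$ be another boundary station. The path from $z(x)$ to $z(y)$ consists of the two halves and a middle part with no inner station in $C$. Its smallest cluster is attained at a station of $C$, hence in one of the halves. It is therefore the smaller of the clusters of $x$ and $y$. Now let $x$ be a boundary station with the largest cluster. Then the cluster of every boundary station $y$ is smallest on the path from $z(x)$ to $y$. This proves the claim with $z=z(x)$.

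*Cost.* For each piece, form the tuple of its boundary stations, with the topmost one as the tail, and replace all entries by their representatives. These tuples have at most $2k^2$ entries in total. Add the pair leading from $t_0$ to its representative, and the pairs leading to the other $t_i$ from theirs. The resulting tuples simulate $t$. By (4), their total cost is at most

$$\mu(t)+2\kappa(2k^2+k)\eta\lambda\le\mu(t)+6\kappa k^2\eta\lambda\le3\lambda .$$

In particular, each of them was considered in the construction of $\mathcal L$. □

## 5 A Decomposition Approach

### 5.1 Contracting a Closed Graph

The edges of a planar graph can be divided in polynomial time into $m$ classes such that contracting any one class leaves treewidth $O(m)$ [21]. Our graphs may have arbitrarily many crossings. The weights $w$ nevertheless allow a similar conclusion.

**Lemma 8.** *Fix $\zeta>0$. For every closed graph $H$, one can compute in polynomial time a set $B\subseteq E(H)$ with $w(B)\le\zeta w(H)$ such that the treewidth of $H/B$ is bounded in terms of $\zeta$ and $\alpha$.*

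*Proof.* Draw the edges as straight segments. For a small $\delta>0$, define the $1$-Lipschitz function

$$\sigma(x)=\max_{e\in E(H)}\bigl(\delta|e|-\operatorname{dist}(x,e)\bigr)$$

on the plane. Call a closed dyadic square $Q$ of side $a_Q$ *small* if $\sigma\ge5a_Q$ at its center. Subsquares of small squares are small. The maximal small squares have disjoint interiors and cover the set where $\sigma>0$. On each of them, $4a_Q\le\sigma<12a_Q$, since its parent is not small. Hence the sides of touching squares differ by a factor of at most $2$.

Let $\Pi$ be the graph of those maximal small squares that meet an edge of $H$, where two squares are adjacent if they share a boundary segment. It is planar and has maximum degree at most $8$. The squares meeting an edge $e$ have side at least $\delta|e|/12$. They therefore number at most $h=O(1/\delta)$, and they induce a connected subgraph of $\Pi$.

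Charge each square to an edge $e$ that attains $\sigma$ at its center. The square has side at most $\delta|e|$ and lies within distance $2\delta|e|$ of $e$, in a region of area $O(\delta|e|^2)$. As $\alpha\ge2$, we obtain

$$\sum_{Q\in V(\Pi)} a_Q^\alpha\le C'\delta\,w(H), \tag{6}$$

where $C'$ is an absolute constant. Assign each vertex of $H$ to a square containing it. Let $F_0$ consist of a minimum spanning tree of the vertices assigned to each square. By Lemma 1 and (6), we can fix $\delta$ so that $w(F_0)\le\zeta w(H)/4$. From here on, constants may depend on $\delta$.

Give each edge $QQ'$ of $\Pi$ the weight $a_Q^\alpha+a_{Q'}^\alpha$. The lightest of the $m$ classes is a set $E_0$ of weight $O(w(H)/m)$ such that $\Pi/E_0$ has treewidth $O(m)$. Let $U$ be the set of ends of $E_0$. Let $E_1\supseteq E_0$ contain all edges of $\Pi$ with both ends at most $h$ steps from $U$. Since degrees and ratios of neighboring sides are bounded, $E_1$ also has weight $O(w(H)/m)$.

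For each square $Q$, let $\pi(Q)$ be a vertex assigned to it. If there is none, take an end of an edge meeting $Q$. In both cases $\pi(Q)$ is within distance $O(a_Q)$ of $Q$. The set

$$F_1=\{\pi(Q)\pi(Q')\mid QQ'\in E_1\}$$

thus has weight at most $\zeta w(H)/4$ for a large constant $m$. Replace every pair in $F_0\cup F_1$ by a shortest path in $H$, and let $B$ be the union of these paths. As $H$ is closed, $w(B)\le\zeta w(H)$.

To bound the treewidth, add to $\Pi/E_0$ an edge between any two squares that are joined in $\Pi-U$ by a path of at most $h$ squares. We obtain a tree decomposition of this graph by inserting each $Q\notin U$ into all bags that contain a square joined to $Q$ in this way. The bags grow by a constant factor. Now contract $E_1$, and call the resulting graph $\Pi'$.

The squares of the two ends of an edge of $H$ are joined by a path of at most $h$ squares. This path avoids $U$ or lies in $E_1$. Identifying the vertices of $H$ that belong to the same node of $\Pi'$ therefore gives a subgraph of $\Pi'$, up to loops and parallel edges. Identified vertices are connected by $B$. Hence $H/B$ is a minor of $\Pi'$. □

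### 5.2 Adding the Thin Tuples

Let $H\supseteq H_0$ be closed and $B\subseteq E(H)$. We say *modulo $B$* when the edges of $B$ may be used in both directions at no cost. The *incidence graph* of a set of links on $V(H)$ has a node for each link and for each component of $(V(H),B)$. Each link is adjacent to the components containing its tail and its heads.

**Lemma 9.** *Let $\mathcal L$ be a set of links on $V(H)$ that contains all edge links of $H$ and has an incidence graph of treewidth $O(1)$. One can add polynomially many links to $\mathcal L$, in polynomial time, such that:*

(a) *each new link is simulated modulo $B$ by basic links of no larger total cost;*

(b) *each thin tuple $t$ of scale $\lambda$ is simulated modulo $B$ by links of the enlarged set of total cost at most $\mu(t)+8\kappa k\eta\lambda$;*

(c) *the new incidence graph has treewidth $O(\log n)$.*

*Proof.* Call two tuples of scale $\lambda$ *similar* if corresponding entries have distance at most $\eta\lambda$. For each scale, select a maximal set of pairwise dissimilar thin tuples. Let $d_B$ be the distance in $H$ when the edges of $B$ have length zero. We move each selected tuple $t$ onto a path whose interior avoids all large components of $B$.

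*Moving to a path.* Descend from an entry of $t$ of highest level. The point of this path at level $\rho(t_i)$ is within distance $6\lambda$ of $t_0$, so by (5) it is within distance $\gamma\lambda$ of $t_i$. A path from $t_i$ to this point passes through a vertex $u_i$ of the descending path, and $d(t_i,u_i)\le\gamma\lambda$.

Let $\Gamma$ be the smallest subpath containing all $u_i$. Its levels differ from $\rho(t_0)$ by at most $2.5\lambda$. It has length at most $5\lambda$ and lies within distance $5\lambda$ of $t_0$.

*Shortening the path.* Call a vertex $x$ of $\Gamma$ an *upper stop* if $d_B(u,x)\le\gamma\lambda$ for all vertices $u$ of $\Gamma$ above $x$. Define *lower stops* in the same way. The top of $\Gamma$ is an upper stop, and its bottom is a lower stop.

Suppose that a vertex $x$ of $\Gamma$ lies in a component of $B$ of $d$-diameter greater than $12\lambda$. Follow a path in this component from $x$ until it first reaches distance $6\lambda$ from $t_0$. By (5), its final level differs from $\rho(t_0)$ by at least $(6-\gamma)\lambda$. So it passes through all levels of $\Gamma$ above $x$, or through all those below $x$. Applying (5) to points of equal level shows that $x$ is an upper or a lower stop.

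Let $x^+$ be the lowest upper stop, and let $x^-$ be the highest lower stop not above $x^+$. No vertex strictly between them is a stop. All these vertices therefore lie in components of diameter at most $12\lambda$.

Replace each $u_i$ above $x^+$ by $x^+$, and each $u_i$ below $x^-$ by $x^-$. This gives a tuple $t'$ with $d_B(t_i,t'_i)\le2\gamma\lambda\le\eta\lambda$. Add $t'$ as a link of cost $\mu(t)+2\kappa k\eta\lambda$. If $x^-=x^+$, the link is trivial and can be omitted.

Property (a) holds by construction. Every thin tuple is similar to a selected one, whose cost is larger by at most $2\kappa k\eta\lambda$, by (4). Joining its entries to those of $t'$ by edge links costs at most $4\kappa k\eta\lambda$ modulo $B$. This proves (b).

*Treewidth.* The *region* of $t'$ consists of one edge link for each edge of $\Gamma$ between $x^-$ and $x^+$, together with the components of the vertices strictly between them. It is connected in the old incidence graph. Every neighbor of $t'$ lies in the region or is adjacent to it. Inserting $t'$ into all bags that meet its region therefore preserves a tree decomposition.

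Each node of the region is an edge or a component that has diameter at most $12\lambda$ and comes within distance $5\lambda$ of $t_0$. If another selected tuple of scale $\lambda$ has the same node in its region, its tail is within distance $22\lambda$ of $t_0$, and all its entries are within distance $24\lambda$. Divide the levels of this ball into $O(1)$ intervals of length $3\gamma\lambda$. By (5), two tuples whose corresponding entries lie in the same intervals are similar.

Hence each node belongs to $O(1)$ regions per scale. As there are $O(\log n)$ scales, (c) follows. □

## 6 The Algorithm

Logarithmic treewidth is sufficient because of the rank-based method of Bodlaender, Cygan, Kratsch and Nederlof [6]. They consider the matrix over $\mathrm{GF}(2)$ that is indexed by the partitions of a set of size $b$ and has an entry $1$ exactly if the join of the two partitions has a single block. They give an explicit factorization of this matrix with inner dimension $2^{b-1}$.

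**Lemma 10.** *Suppose that the incidence graph of a polynomial number of links has treewidth $O(\log n)$. Then a cheapest subset that is feasible modulo $B$ can be found in polynomial time.*

*Proof.* Direct the incidence graph from tails to links and from links to heads. We seek a cheapest node set $X$ that contains the components of all terminals and is spanned by an out-arborescence rooted at the component of $s$. For strong connectivity, $X$ must also be spanned by an in-arborescence. An arc set is such an arborescence if and only if it has the correct in-degrees, or out-degrees, and is connected as an undirected graph.

Add the root to all bags, and run the usual dynamic program on a nice tree decomposition with bags of size $b=O(\log n)$. The type of a partial solution records the bag nodes in $X$ and their current degrees, $0$ or $1$, in each arborescence. There are $2^{O(b)}$ types. Every component of a partial arborescence must meet the bag. Within one type, the validity of a completion depends only on the one or two partitions that the partial solution induces on the bag.

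Validity is described by the matrix above or by its Kronecker square, which has a factorization of inner dimension at most $4^b$. For each type, keep a minimum-cost basis of the rows that occur, found by Gaussian elimination in this factorization. A discarded row is a sum of kept rows of no larger cost. Any valid completion of it is therefore valid for one of these rows. All tables have size $2^{O(b)}$, which is polynomial. □

One difficulty remains. Adding the links of Lemma 7 to $H$ changes its metric, and thin tuples may become thick. We therefore repeat the construction and use the fact that a tuple can become thick for the first time only once.

---

**Algorithm 1** Approximation scheme

Compute $H_0$, and put $\mathcal L_0=\emptyset$ and $N=\lceil1/\eta\rceil$. For each sequence of $N$ indices in $\{1,\dots,n^3\}$, perform the following steps for $j=0,\dots,N-1$.

1. Apply Lemma 8 to $H_j$ to obtain $B$ with $w(B)\le\varepsilon M$. Add to $B$ all edges of $H_j$ of weight at most $\varepsilon M/n^2$.
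2. Apply Lemma 9 to $\mathcal L_j$ together with the edge links of $H_j$, and solve the resulting instance by Lemma 10.
3. Replace the chosen links by basic links. Record the union of their arcs and of both directions of $B$.
4. Compute the sets $Z_\lambda$ for $H_j$. Apply Lemma 7 to each of them, using the index of round $j$ for all scales.
5. Add the new links to $\mathcal L_j$, and add to $H_j$ a clique on the tail and heads of each. Discard everything outside the component of $s$, and make the graph closed. Call the results $\mathcal L_{j+1}$ and $H_{j+1}$.

Return the cheapest recorded solution.

---

*Proof of Theorem 1.* By Lemmas 5 and 7, the links of Step 4 cost $O(w(H_j))$ in total. By (3), their cliques also weigh $O(w(H_j))$. As $N$ is constant, $w(H_j)=O(M)$ in all rounds. Step 1 therefore needs only a constant $\zeta$, and it ends with $w(B)\le2\varepsilon M$.

The tail and heads of each link of $\mathcal L_j$, and of each edge link, form a clique in $H_j$. Their components thus share a bag in a tree decomposition of $H_j/B$. The incidence graph of these links has bounded treewidth, so Lemmas 9 and 10 apply. The running time is polynomial.

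Every recorded solution is feasible. For symmetric connectivity, it is a union of symmetric arc sets. By subadditivity, its cost exceeds that of the chosen links by at most $2\kappa w(B)\le4\kappa\varepsilon M$.

To bound the cost of the links, choose the indices and the round $j$ independently and uniformly at random. We simulate each tuple $t$ of the set $\mathcal O$ from Lemma 3, modulo $B$, by links available in round $j$. If $t$ is tiny, its entries are joined by paths of weight at most $\varepsilon M/n^2$. These lie in $B$, so $t$ costs nothing. Otherwise, let $\lambda$ be its scale. There are three cases.

(a) *The tuple is thin for $H_0,\dots,H_j$.* Lemma 9 simulates it at cost at most $\mu(t)+8\kappa k\eta\lambda$.

(b) *The tuple is first thick for $H_i$, where $i<j$.* Move its entries to the set $Z_\lambda$ of round $i$ along paths of weight at most $\eta\lambda$ in $H_i$. The edge links on these paths cost at most $2\kappa k\eta\lambda$. The moved tuple costs at most $\mu(t)+2\kappa k\eta\lambda\le2\lambda$, and it does not depend on the index of round $i$. With probability at least $1-\eta$, Lemma 7 therefore gives a simulation of $t$ of cost at most $\mu(t)+10\kappa k^2\eta\lambda$. The links needed for it are connected to $R$, so Step 5 keeps them.

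(c) *The tuple is first thick for $H_j$.* This has probability at most $1/N\le\eta$.

In case (c), and if Lemma 7 fails in case (b), we use edge links along shortest paths from $t_0$. These cost at most $4\kappa k\mu(t)$. Since $\lambda<2\mu(t)$, the expected cost of simulating $t$ is at most

$$\bigl(1+20\kappa k^2\eta+8\kappa k\eta\bigr)\mu(t)\le(1+\varepsilon)\mu(t).$$

The algorithm tries all choices. It thus returns a solution of cost at most $(1+\varepsilon)^3\mathrm{OPT}+4\kappa\varepsilon M$. By (2), rescaling $\varepsilon$ completes the proof. □

## 7 A Lower Bound

The assumption $\alpha>2$ was used only in Lemma 2, to bound the number of receivers of a station. For $\alpha\le2$, a good solution may depend on one station serving a large set that the oracle conceals. We hide this set with functions of the type introduced by Svitkina and Fleischer [23].

*Proof of Theorem 2.* Let $m$ be a large even square. Place the source at the origin. At each *site* of the grid $\{1,\dots,\sqrt m\}^2$, place $m$ stations within distance $\theta$ of the grid point. Then $n=m^2+1$. We choose $\theta\le1/m^2$ so small that all arcs within sites together cost at most $1$ and that $\kappa(1-2\theta)^\alpha\ge\kappa-1$.

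All stations other than $s$ have linear costs. An arc $vu$ costs $\kappa w(vu)$ if $u$ belongs to a site in an odd column, and $w(vu)$ otherwise. The source pays

$$f_s(S)=\max_{u\in S}w(su)+(\kappa-1)\,g(S),$$

where $g$ is one of the functions

$$g_0(S)=\min\{|S|,m\},\qquad g_X(S)=\min\{|S|,\ b+|S\setminus X|,\ m\}.$$

Here $b=\lceil m^{\alpha/4}\rceil$, and $X$ contains one station from each site, chosen independently and uniformly. Both functions are matroid rank functions. Hence $f_s$ is monotone and submodular, and (1) holds because $w(su)\ge1$.

For $g_0$, every feasible solution costs at least $(\kappa-1)m/2$. Indeed, each of the $m/2$ sites in odd columns must be entered from outside, and this costs at least $\kappa-1$ per site, whether or not the arc starts at $s$.

For $g_X$, the source can serve $X$, and each station of $X$ can serve its own site. This broadcast costs $(1+o(1))(2m)^{\alpha/2}$. To make it strongly connected, let each site in an odd column send to its right neighbor, and let the even columns send downwards. Then join the bottom sites of the even columns from right to left, ending at $s$. Together with arcs inside the sites, this adds $m+o(m)$. Both optimal values are therefore at most $3m+o(m)$.

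If $g_X(S)\ne g_0(S)$, then $|S|<2m$ and $|S\cap X|>b$. For a fixed set $S$ with $|S|<2m$, the number $|S\cap X|$ is a sum of independent indicators with mean below $2$. It exceeds $b$ with probability at most $2^b/b!$, which is smaller than any inverse polynomial.

Fix the random choices of an algorithm, and count the set $A(s)$ of its output as one more query. With probability $1-o(1)$, all queries of its run on $g_0$ have the same answer for $g_X$. It then returns the same arc set for $g_X$, which is infeasible or costs at least $(\kappa-1)m/2$. By averaging, this happens with probability $1-o(1)$ for some fixed $X$. The ratio is at least $(\kappa-1)/6-o(1)$. For broadcast with $\alpha<2$, it is of order at least $m^{1-\alpha/2}$, that is, $n^{(2-\alpha)/4}$. □

For $\alpha=2$, using $H_0$ in both directions costs $O(\kappa)\,\mathrm{OPT}$ by (2). The best ratio for the directed problems at the threshold is thus $\Theta(\kappa)$.

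## 8 Applications

### 8.1 Range Assignment Problems

With the classical maximum function, the problems of Section 2 are *NP*-hard in the plane and *APX*-hard in three dimensions for all $\alpha>1$ [12, 15]. Theorem 1 therefore has no analogue in three dimensions unless $P=NP$.

For broadcast in the plane with $\alpha\ge2$, Ambühl [3] proved the ratio $6$ for the spanning tree heuristic, and Caragiannis, Flammini and Moscardelli [10] obtained the ratio $4.2$. For arbitrary symmetric connection costs, Calinescu [9] gave the ratio $1.85$ for strong connectivity. In the same setting, Althaus et al. [1] gave $5/3+\varepsilon$ for symmetric connectivity. Grandoni [17] improved this to $3/2+\varepsilon$ and obtained $1.91$ for the Steiner version. Theorem 1 gives $1+\varepsilon$ for all these problems in the plane if $\alpha>2$, and for the symmetric ones if $\alpha\ge2$. This includes the symmetric connectivity problem with squared distances that is tested in [4].

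The closest earlier approximation schemes concern linear objective functions. De Berg et al. [5] treat tours with revisits under the weights $|uv|^\alpha$, for $\alpha\ge2$, by passing to a planar proximity graph. This reduction is not available here, since an arc outside that graph may be free once its tail transmits. Kisfaludi-Bak and Marx [19] give approximation schemes for subset tours and Steiner trees in geometric intersection graphs.

### 8.2 Other Cost Functions

Theorem 1 accesses the functions $f_v$ only through their values. In its range of $\alpha$, it covers each of the following models, and different stations may follow different ones.

- *Attenuation and unequal hardware.* Here $f_v(S)=\max_{u\in S}c_{vu}$, where the coefficients $c_{vu}\in[w(vu),\kappa w(vu)]$ are arbitrary and need not be symmetric.
- *Sector antennas.* The receivers of $v$ are divided into sectors, and $v$ pays the sum over all sectors of the largest weight served in each.
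- *Steerable beams of bounded gain.* The value $f_v(S)$ is the cheapest cost of covering $S$ by available beams. This function is subadditive, though in general not submodular. Bounded gain means that (1) holds after scaling.
- *Mean-risk costs at each station.* Here $f_v(S)=\sum_{u\in S}c_{vu}+(\sum_{u\in S}\sigma_{vu}^2)^{1/2}$ with nonnegative coefficients and $w(vu)\le c_{vu}+\sigma_{vu}\le\kappa w(vu)$.

## 9 Conclusion

For stations in the plane whose single connections obey a power law up to a constant factor, the exponent decides whether general submodular transmission costs can be handled. Above $\alpha=2$, all problems considered here have deterministic approximation schemes. At and below this value, the directed problems have none once $\kappa>8$.

The polynomials in Theorem 1 have very high degree, so the algorithms do not compete with branch and bound in practice. Our theorems do not decide the directed problems with the classical maximum function for $\alpha\le2$, symmetric connectivity for $\alpha<2$, or strong connectivity with optional relay stations for $\alpha>2$.
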